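# Iterative Schemes with Unknown Errors for Relatively Nonexpansive Mappings: Necessary and Sufficient Conditions for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which unknown evaluation errors can be tolerated when approximating common fixed points of relatively nonexpansive mappings $T_n$ in a uniformly convex and uniformly smooth Banach space. We allow every deterministic scheme that evaluates $T_n$ at its $n$th iterate. For families with the NST\*-condition, a strongly convergent scheme exists if and only if the possible sequences of error bounds lie in countably many weakly compact subsets of $c_0$. An explicit hybrid scheme then works. For the NST-condition (II), for a single mapping, and for resolvents with parameters bounded away from $0$ and $\infty$, we obtain a second, weaker, necessary and sufficient condition. In none of these settings does one scheme tolerate all errors that tend to zero.

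## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be closed and convex, with more than one point. The Lyapunov functional is
$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2 .$$
Write $F(T)$ for the fixed point set of $T:C\to C$. The mapping $T$ is *relatively nonexpansive* if $F(T)\neq\emptyset$, if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$, and if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $w\in F(T)$. A mapping $S:C\to C$ is *Lyapunov-nonexpansive* if $\phi(Sx,Sy)\le\phi(x,y)$ for all $x,y\in C$.

A family $\{T_n\}$ satisfies the *NST-condition (II)* [5] if all weak cluster points of every bounded sequence $\{w_n\}\subset C$ with $w_n-T_nw_n\to0$ lie in $\bigcap_nF(T_n)$. The *NST\*-condition* [6] requires this only when, in addition, $w_{n+1}-w_n\to0$.

Building on the hybrid methods of Nakajo and Takahashi [4], Matsushita and Takahashi [3], and Wei and Cho [2], Plubtieng and Sriprad [1] studied the scheme
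$$\begin{gathered}
y_n=T_n(x_n+e_n),\qquad z_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)Jy_n),\\
H_n=\{z\in C:\phi(z,Sz_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,x_n+e_n)\},\\
W_n=\{z\in C:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\qquad x_{n+1}=P_{H_n\cap W_n}x_0,
\end{gathered}\tag{1.1}$$
where $P$ is the generalized projection. They proved strong convergence under the NST\*-condition, for weakly sequentially continuous $S$ and $\sup\alpha_n<1$. The errors need only tend to zero. However, $e_n$ occurs in the definition of $H_n$, so it must be known exactly.

The classical results on unknown errors assume more. They require summability [7], a weighted condition $\sum\lambda_n\|e_n\|<\infty$ with $\sum\lambda_n=\infty$ [8], or $\|e_n\|=o(\alpha_n)$ for the coefficients of a Halpern-type iteration [9]. See [10, 11] for recent work on perturbation resilience. The nonsummable errors of Kimura [12] and of Ibaraki and Saejung [13] occur in the projection step, while the mappings are evaluated exactly. These are sufficient conditions for particular schemes. We ask for the exact limits that apply to all schemes.

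**The model.** A *problem* consists of relatively nonexpansive mappings $T_n:C\to C$ and a Lyapunov-nonexpansive mapping $S:C\to C$ such that
$$F:=\bigcap_nF(T_n)\cap F(S)\ne\emptyset .$$
At step $n$, the mappings are evaluated at the iterate $x_n\in C$, with *answers*
$$y_n=T_n(x_n+e_n)+d_n,\qquad u_n=S(x_n+e_n')+d_n' .\tag{1.2}$$
Here $x_n+e_n$ and $x_n+e'_n$ lie in $C$. The *size* $\eta_n$ of the error is the largest of the norms of $e_n,d_n,e_n',d_n'$. When $S$ is not mentioned, we take $S=I$ and $u_n=x_n$.

A *scheme* is any deterministic rule that produces $x_n\in C$ from the first $n-1$ answers. It need not be continuous and may use unlimited memory. It sees neither the errors nor their sizes.

An *error class* is a nonempty set $\mathcal E$ of sequences of positive numbers. The errors are *of class* $\mathcal E$ if, for some $\varepsilon\in\mathcal E$, we have $\eta_n\le\varepsilon_n$ for all large $n$. A scheme *solves* a problem under $\mathcal E$ if $\{x_n\}$ converges strongly to a point of $F$ for all errors of class $\mathcal E$. The scheme may depend on $E$, $C$ and $\mathcal E$.

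Consider the following two conditions.

**(W)** $\mathcal E$ is contained in a countable union of weakly compact subsets of $c_0$.

**(L)** $\mathcal E$ is a countable union of sets $\mathcal E_m$ such that $\liminf_n(a_n+\varepsilon_n)=0$ whenever $\varepsilon\in\mathcal E$ and $a$ lies in the closure of some $\mathcal E_m$ in the product space $[0,\infty]^{\mathbb N}$.

We prove that one scheme solves all problems with the NST\*-condition under $\mathcal E$ if and only if (W) holds (Theorem 3.2). The scheme is explicit, and $S$ need not be weakly continuous. Its limit is $P_Fx_0$ when the errors stay within a prescribed budget, and is some point of $F$ otherwise (Theorem 3.1).

For the NST-condition (II), or for a single mapping, the exact condition is (L) (Theorem 3.3). For errors tending to zero, (L) asks for just one accurate evaluation in each of a sequence of prescribed blocks. Its position may be unknown, and the other errors may decay arbitrarily slowly. Sections 4 and 5 treat nonexpansive mappings in Hilbert spaces and maximal monotone operators.

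Our explicit scheme modifies the shrinking projection method of Takahashi, Takeuchi and Kubota [14]. The necessity proofs adapt the locking argument of Blum and Blum [16] from inductive inference. Related principles are Bakushinskii's theorem that ill-posed problems cannot be regularized without information on the noise level [15], and the topological criterion of Dembo and Peres for hypothesis testing [17].

## 2. Preliminaries

For a nonempty closed convex set $D$, the point $P_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. We have $(\|z\|-\|x\|)^2\le\phi(z,x)$. The set $F$ is closed and convex by the argument in [3], which uses only the inequality $\phi(p,Tx)\le\phi(p,x)$. A subset of $c_0$ is weakly compact if and only if it is bounded and compact for coordinatewise convergence.

**Lemma 2.1** (see [18, 19]). *(i) If $\phi(w_n,w_n')\to0$ and one of the two sequences is bounded, then $w_n-w_n'\to0$.*

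*(ii) $\phi(z,P_Dx)+\phi(P_Dx,x)\le\phi(z,x)$ for $z\in D$ and $x\in E$.*

Since $J$ is uniformly continuous on bounded sets, we can fix a continuous increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that
$$\omega(t)\ge 2t+t^2,\qquad \omega(t)\ge2\|Jx-Jx'\|\quad\text{if }\|x\|\le1,\ \|x-x'\|\le t .$$
Put $\omega(\infty)=\infty$. In a Hilbert space one may take $\omega(t)=2t+t^2$.

Given the answers (1.2), set $\rho_n=\max\{1,\|x_n\|,\|y_n\|,\|u_n\|\}$ and
$$v_n(z)=\frac1{\rho_n}\max\{0,\ \phi(z,y_n)-\phi(z,x_n),\ \phi(z,u_n)-\phi(z,x_n)\}.\tag{2.1}$$
This function is known to the scheme. It is a maximum of three continuous affine functions, so it is convex and weakly continuous.

**Lemma 2.2.** *If $q\in F$, then $v_n(q)\le2(1+\|q\|)\,\omega(\eta_n)$.*

*Proof.* Let $\rho\ge\max\{1,\|x\|\}$ and $\|x-x'\|\le\eta$. By homogeneity, $2\|Jx-Jx'\|\le\rho\,\omega(\eta/\rho)\le\rho\,\omega(\eta)$. Hence
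$$|\phi(q,x')-\phi(q,x)|\le\eta(2\rho+\eta)+2\|q\|\,\|Jx-Jx'\|\le\rho(1+\|q\|)\omega(\eta).$$
Apply this estimate to both sides of $\phi(q,y_n-d_n)\le\phi(q,x_n+e_n)$, and likewise for $u_n$. □

**Lemma 2.3.** *Suppose that $x_n\to x^\ast$, and that $\eta_n\to0$ and $v_n(x^\ast)\to0$ along an infinite set $A\subset\mathbb N$. Then $x^\ast\in F$ in each of the following cases:*

*(i) $A=\mathbb N$ and $\{T_n\}$ satisfies the NST\*-condition;*

*(ii) $\{T_n\}$ satisfies the NST-condition (II).*

*Proof.* All limits are taken along $A$. Put $w_n=x_n+e_n$, so that $w_n\to x^\ast$, and fix $q\in F$. Since $\phi(q,T_nw_n)\le\phi(q,w_n)$, the points $y_n$, $n\in A$, are bounded. The same holds for $u_n$, and hence for $\rho_n$. By (2.1), $\phi(x^\ast,y_n)\to0$ and $\phi(x^\ast,u_n)\to0$. Thus $y_n\to x^\ast$ and $u_n\to x^\ast$.

From $\phi(Sx^\ast,u_n-d_n')\le\phi(x^\ast,x_n+e_n')\to0$ we obtain $Sx^\ast=x^\ast$. Also $w_n-T_nw_n\to0$, which proves (i). For (ii), replace $w_n$ by $q$ when $n\notin A$ and apply the NST-condition (II). □

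The next lemma replaces the generalized projection when the sets are not convex. Its proof is a finite injury construction of the kind used in computability theory.

**Lemma 2.4.** *There is a rule that, given nonempty weakly compact sets $H_1,\dots,H_n\subset E$, selects $x_{n+1}\in H_n$, such that $\{x_n\}$ converges strongly whenever $H_{n+1}\subset H_n$ for all large $n$.*

*Proof.* Let $B(c,r)$ denote a closed ball. At time $n$, put $G_0^n=H_n$ and do the following for $j=1,\dots,n$. If $j<n$ and $G^n_{j-1}$ meets $B(c_j^{n-1},2^{-j})$, put $c_j^n=c_j^{n-1}$. Otherwise let $c_j^n$ be a point of least norm in $G_{j-1}^n$. In both cases put
$$G_j^n=G_{j-1}^n\cap B(c_j^n,2^{-j}).$$
These sets are nonempty and weakly compact. Select $x_{n+1}=c_n^n\in G_n^n$.

We show by induction on $j$ that $c_j^n$ is eventually constant in $n$. By the induction hypothesis, $G_{j-1}^n$ decreases from some time on. Suppose that $c_j^n$ changes at infinitely many later times $n_1<n_2<\cdots$, and let $b_k$ be its value at time $n_k$. The set $G_{j-1}^{n_{k+1}}$ misses $B(b_k,2^{-j})$, so $\|b_l-b_k\|>2^{-j}$ for $l>k$.

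A subsequence of $\{b_k\}$ converges weakly to some $b$, which lies in every $G_{j-1}^{n_k}$. Thus $\|b_k\|\le\|b\|$ for all $k$. By uniform convexity the subsequence converges strongly, a contradiction.

For every $j$, therefore, $x_n$ eventually stays in one ball of radius $2^{-j}$. So $\{x_n\}$ is a Cauchy sequence. □

For the necessity proofs, fix a segment $\Gamma=\{\gamma(t):-1\le t\le1\}\subset C$, where $\gamma(t)=c+tw$ and $0<\|w\|\le1$. Write $P_\Gamma x=\gamma(\tau(x))$. The function $\tau$ is continuous, being the unique minimizer of a jointly continuous function over a compact interval. Let $[t]=\max\{-1,\min\{1,t\}\}$, and define
$$U_tx=\gamma([\tau(x)+t]),\qquad t\in\mathbb R .$$
Then
$$\|U_sx-U_tx\|\le|s-t| .\tag{2.2}$$

**Lemma 2.5.** *The mapping $U_0$ is relatively nonexpansive, with $F(U_0)=\Gamma$. If $\psi:[-1,1]\to[-1,1]$ is continuous and $\psi(t)>t$ for $t<1$, then $\gamma\circ\psi\circ\tau$ is relatively nonexpansive with the single fixed point $\gamma(1)$. For $t\neq0$, the mapping $U_t$ is relatively nonexpansive with the single fixed point $\gamma(\operatorname{sign}t)$.*

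*Proof.* The fixed point sets are evident. Each mapping $T$ in question is continuous and has relatively compact range. Hence a sequence with $w_n-Tw_n\to0$ is relatively compact, and its cluster points are fixed points. For $U_0$ the required inequality is Lemma 2.1(ii).

The function $f(t)=\|\gamma(t)\|^2$ is convex, so
$$\phi(\gamma(1),\gamma(t))=\int_t^1(f'(s)-f'(t))\,ds$$
is nonincreasing in $t$. For $T=\gamma\circ\psi\circ\tau$ this gives
$$\phi(\gamma(1),Tx)\le\phi(\gamma(1),P_\Gamma x)\le\phi(\gamma(1),x).$$
This covers $U_t$ for $t>0$. For $t<0$, replace $w$ by $-w$. □

A *word* is a finite sequence of rational numbers. Let $g$ be a real function on words. For a word $h$, let $K_h$ be the set of all $a\in[0,\infty]^{\mathbb N}$ such that
$$|g(h')-g(h)|\le\tfrac14\tag{2.3}$$
for every extension $h'$ of $h$ in which each new entry satisfies $t_n=0$ or $|t_n|<a_n$.

**Lemma 2.6.** *Each $K_h$ is compact. Suppose that $g(t_1,\dots,t_n)$ converges for every rational sequence $t$ such that $|t_n|\le\varepsilon_n$ for some $\varepsilon\in\mathcal E$ and all $n$. Then the countably many sets $K_h$ cover $\mathcal E$.*

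*Proof.* An extension that violates (2.3) and is permitted for $a$ is also permitted for all points near $a$. So $K_h$ is closed.

If $\varepsilon\in\mathcal E$ belonged to no $K_h$, every word would have an extension permitted for $\varepsilon$ that changes $g$ by more than $1/4$. Extending the empty word repeatedly would contradict the hypothesis. □

## 3. Main Results

Let $N$ be a norm on the finitely supported sequences such that $N(a)\le N(b)$ whenever $|a|\le|b|$ coordinatewise. For an arbitrary sequence, put $N(a)=\sup_nN(a_1,\dots,a_n)$, where finite sequences are padded with zeros. We call $N$ *admissible* if $N(a)<\infty$ implies $a_n\to0$. The $\ell^q$ norms with $1\le q<\infty$ are examples.

**Theorem 3.1.** *Let $N$ be admissible, let $x_0\in C$, and put $\kappa(z)=1+\|x_0\|+\phi(z,x_0)^{1/2}$. Consider a problem in which $\{T_n\}$ satisfies the NST\*-condition. With $v_n$ as in (2.1), define*
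$$\begin{gathered}
x_1=x_0,\\
H_n(m)=\{z\in C:N(v_1(z),\dots,v_n(z))\le2m\},\\
m_n=\min\{m\in\mathbb N:\kappa(z)\le m\text{ for some }z\in H_n(m)\},\\
x_{n+1}=P_{H_n(m_n)}x_0 .
\end{gathered}\tag{3.1}$$
*If $M:=N(\omega(\eta_1),\omega(\eta_2),\dots)<\infty$, then $\{x_n\}$ converges strongly to a point of $F$. If $M\le1$, the limit is $P_Fx_0$.*

*Proof.* There are four steps.

*Step 1 (the scheme is well defined and $m_n$ is eventually constant).* Each $H_n(m)$ is closed and convex, because $N$ is monotone and the $v_j$ are nonnegative and convex. It contains $x_0$ when $m$ is large, so $m_n$ exists. Since $H_{n+1}(m)\subset H_n(m)$, the sequence $\{m_n\}$ is nondecreasing.

We have $1+\|z\|\le\kappa(z)$, so Lemma 2.2 gives
$$N(v_1(q),\dots,v_n(q))\le2M\kappa(q),\qquad q\in F.\tag{3.2}$$
Hence $\{m_n\}$ is bounded. Choose $m$ and $n_0$ with $m_n=m$ for $n\ge n_0$.

*Step 2 ($\{x_n\}$ converges).* For $n\ge n_0$ we have $\kappa(x_{n+1})\le m$. For $l\ge n\ge n_0$, the point $x_{l+1}$ lies in $H_n(m)$, so
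$$\phi(x_{l+1},x_{n+1})\le\phi(x_{l+1},x_0)-\phi(x_{n+1},x_0).$$
Thus $\phi(x_{n+1},x_0)$ increases to a finite limit, and $\{x_n\}$ is Cauchy by Lemma 2.1(i). Its limit $x^\ast$ lies in every $H_n(m)$ and satisfies $\kappa(x^\ast)\le m$.

*Step 3 ($x^\ast\in F$).* We have $N(v_1(x^\ast),v_2(x^\ast),\dots)\le2m$ and $M<\infty$. Admissibility gives $v_n(x^\ast)\to0$ and $\eta_n\to0$. Now apply Lemma 2.3(i).

*Step 4 (the case $M\le1$).* Let $p=P_Fx_0$. By Step 3, $\kappa(p)\le\kappa(x^\ast)\le m$. By (3.2), $p\in H_n(m)$ for every $n$. Consequently $\phi(x^\ast,x_0)\le\phi(p,x_0)$, and $x^\ast=p$. □

No other scheme tolerates a class of errors that is beyond the reach of (3.1).

**Theorem 3.2.** *For an error class $\mathcal E$, the following are equivalent.*

*(a) Some scheme solves, under $\mathcal E$, every problem with the NST\*-condition.*

*(b) Some scheme does so for all such problems with $S=I$.*

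*(c) $\mathcal E$ satisfies (W).*

*(d) $\mathcal E$ lies in a reflexive Banach space of sequences that is continuously included in $c_0$.*

*(e) There is an admissible $N$ with $N(\omega(\varepsilon_1),\omega(\varepsilon_2),\dots)<\infty$ for every $\varepsilon\in\mathcal E$.*

*Proof.* Theorem 3.1 gives (e)⇒(a), and (a)⇒(b) is trivial.

*Step 1 ((c)⇔(d)).* Balls of a reflexive space are weakly compact, so (d) implies (c). Conversely, let $K_1,K_2,\dots$ be weakly compact in $c_0$. Choose $c_m>0$ so that $c_mK_m$ lies in the ball of radius $1/m$. Then $\{0\}\cup\bigcup_mc_mK_m$ is weakly compact. By the theorem of Davis, Figiel, Johnson and Pełczyński [20], a weakly compact subset of a Banach space lies in a continuously included reflexive space. This gives (d).

*Step 2 ((c)⇒(e)).* We may assume that the weakly compact sets $K_m$ covering $\mathcal E$ consist of nonnegative sequences. Their coordinatewise images $\omega(K_m)$ are bounded and coordinatewise compact subsets of $c_0$. As in Step 1, one weakly compact set $K$ contains a positive multiple of each $\omega(K_m)$. Adjoin $0$ and the unit vectors to $K$.

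The set $\{(s_na_n):a\in K,\ |s_n|\le1\}$ is again bounded and coordinatewise compact. Its closed convex hull $W\subset c_0$ is weakly compact by Krein's theorem. The Minkowski functional $N$ of $W$ is a monotone norm on the finitely supported sequences.

If $N(a)<R<\infty$, all truncations of $a/R$ lie in $W$. Since $W$ is coordinatewise closed, $a/R\in W\subset c_0$. So $N$ is admissible, and it is finite on each $\omega(K_m)$.

*Step 3 (a scheme as in (b) yields a cover of $\mathcal E$).* Run the scheme with the answers $y_j=U_{t_j}x_j$, $j\le n$, and put
$$g(t_1,\dots,t_n)=\tau(x_{n+1}).$$
The constant family $T_n=U_0$ satisfies the NST\*-condition. By (2.2), the hypothesis of Lemma 2.6 holds, so the sets $K_h$ cover $\mathcal E$.

*Step 4 (every $a\in K_h$ tends to zero).* Let $l$ be the length of $h$. Replacing $w$ by $-w$ if necessary, we may assume that $g(h)\le0$. Suppose that
$$A=\{n>l:a_n>\theta\}$$
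is infinite for some rational $\theta>0$. Extend $h$ by putting $t_n=\theta$ for $n\in A$ and $t_n=0$ for the other $n>l$. In the corresponding run, (2.3) gives
$$\tau(x_n)\le\tfrac14\qquad(n>l).\tag{3.3}$$

We construct a problem for which this run has errors of class $\mathcal E$. Fix $\varepsilon\in\mathcal E$. Put $\theta_n=\theta$ for $n\in A$ and $\theta_n=\varepsilon_n$ otherwise, and define
$$\psi_n(t)=\big[\,t+\theta_n+\max\{0,t-\tfrac14\}\,\big],\qquad T_n=\gamma\circ\psi_n\circ\tau .$$
By Lemma 2.5, each $T_n$ is relatively nonexpansive, and $F=\{\gamma(1)\}$. By (3.3), $T_nx_n=U_{\theta_n}x_n$ for $n>l$. Hence $\|y_n-T_nx_n\|\le\varepsilon_n$ for $n>l$.

To check the NST\*-condition, let $w_n-T_nw_n\to0$ and $w_{n+1}-w_n\to0$, and put $s_n=\tau(w_n)$. The distance from $w_n$ to the compact set $\Gamma$ tends to zero, so $w_n-\gamma(s_n)\to0$. Therefore
$$s_{n+1}-s_n\to0,\qquad\psi_n(s_n)-s_n\to0 .$$
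The first relation shows that the cluster points of $\{s_n\}$ form an interval. This interval misses $(1/4,1)$, because $\psi_n(t)-t\ge\min\{1-t,t-1/4\}$. It contains $1$, because $\psi_n(t)-t\ge\min\{1-t,\theta\}$ for $n\in A$. So $s_n\to1$ and $w_n\to\gamma(1)$, as required.

By (b), $x_n\to\gamma(1)$, contradicting (3.3).

It follows that the sets $K_h\cap[0,m]^{\mathbb N}$, $m\in\mathbb N$, are weakly compact subsets of $c_0$ and cover $\mathcal E$. This proves (b)⇒(c). □

A stronger assumption on the family permits much larger errors.

**Theorem 3.3.** *For an error class $\mathcal E$, the following are equivalent.*

*(a) Some scheme solves, under $\mathcal E$, every problem with the NST-condition (II).*

*(b) Some scheme does so for every problem with a single mapping $T_n\equiv T$ and $S=I$.*

*(c) $\mathcal E$ satisfies (L).*

*Proof.* A constant family of relatively nonexpansive mappings satisfies the NST-condition (II), so (a) implies (b).

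*Step 1 ((b)⇒(c)).* Define $g$ as in Step 3 of the preceding proof. Applying (b) to $U_\theta$ and using (2.2), we obtain the following property.

> (∗) Let $\theta$ be rational and $\varepsilon\in\mathcal E$. If $|t_n-\theta|\le\varepsilon_n$ for all large $n$, then $g(t_1,\dots,t_n)$ converges. If $\theta\neq0$, its limit is $\operatorname{sign}\theta$.

We derive (L) from (∗) alone. By Lemma 2.6, the sets $\mathcal E\cap K_h$ cover $\mathcal E$, and their closures lie in $K_h$. Suppose that $a\in K_h$, $\varepsilon\in\mathcal E$, and $a_n+\varepsilon_n>2\theta$ for all large $n$, with $\theta>0$ rational.

Choose $s\in\{-1,1\}$ with $|s-g(h)|\ge1$. Extend $h$ by putting $t_n=s\theta$ if $a_n>\theta$, and $t_n=0$ otherwise. By (2.3), $g$ stays within $1/4$ of $g(h)$ along this extension.

For large $n$, either $t_n=s\theta$ or $\varepsilon_n>\theta$. Thus $|t_n-s\theta|\le\varepsilon_n$, and $g$ tends to $s$ by (∗). This contradiction proves (L).

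*Step 2 (construction of a scheme from (c)).* Taking finite unions, we may assume that the sets $\mathcal E_m$ in (L) are nonempty and increasing. Let $K_m$ be the closure of $\mathcal E_m$. Define $H_n^m$ to be the set of $z\in C$ with $\|z\|\le m$ for which some $a\in K_m$ satisfies
$$v_j(z)\le m\,\omega(a_j)\qquad(m\le j\le n).\tag{3.4}$$
The pairs $(z,a)$ with these properties form a compact set when $z$ carries the weak topology. So $H_n^m$ is weakly compact.

Fix $q\in F$. By Lemma 2.2, there is an $m$ such that $q\in H_n^m$ for every $n$. Let $m_n$ be the least $m$ with $H_n^m\neq\emptyset$. This sequence is nondecreasing and bounded, so it is eventually equal to some $m$.

The scheme selects $x_{n+1}\in H_n^{m_n}$ by the rule of Lemma 2.4, starting from any $x_1\in C$. Then $\{x_n\}$ converges strongly to a point $x^\ast\in\bigcap_nH_n^m$.

*Step 3 ($x^\ast\in F$).* By compactness of $K_m$, a single $a\in K_m$ satisfies $v_j(x^\ast)\le m\,\omega(a_j)$ for all $j\ge m$. Let $\varepsilon\in\mathcal E$ eventually bound the errors. By (L), $a_j+\varepsilon_j\to0$ along an infinite set. Lemma 2.3(ii) gives $x^\ast\in F$, which proves (a). □

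This scheme establishes existence and is not intended for computation. For errors tending to zero, the criterion simplifies.

**Corollary 3.4.** *If $\mathcal E\subset c_0$, the conditions of Theorem 3.3 are equivalent to the following.*

**(B)** *There are positive integers $l_1<l_2<\cdots$ such that every $\varepsilon\in\mathcal E$ satisfies*
$$\min_{l_k<n\le l_{k+1}}\varepsilon_n\le\frac1k\qquad\text{for all large }k .\tag{3.5}$$

*In particular, no scheme solves all problems with a single mapping under all errors that tend to zero.*

*Proof.* Assume (L). Every point of the compact set $\overline{\mathcal E_1}\cup\dots\cup\overline{\mathcal E_k}$ has an entry below $1/k$ beyond position $l_k$. By compactness, one integer $l_{k+1}$ bounds the first such position for all these points. This defines $\{l_k\}$ recursively and gives (B).

Assume (B). Let $\mathcal E_m$ consist of the members of $\mathcal E$ that satisfy the inequality in (3.5) for all $k\ge m$. Every $a\in\overline{\mathcal E_m}$ has $\liminf a_n=0$. Since $\mathcal E\subset c_0$, (L) follows.

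Finally, for any choice of blocks, the null sequence equal to $2/k$ on the $k$th block violates (3.5). □

**Corollary 3.5.** *Let $X$ be a Banach space of real sequences containing the finitely supported ones. Suppose that $a\in X$ and $|b|\le|a|$ imply $b\in X$ and $\|b\|_X\le\|a\|_X$. Let $\mathcal E$ be the set of strictly positive sequences in $X$. Then (W) holds if and only if*
$$\sup_n\|\mathbf 1_{A\cap[1,n]}\|_X=\infty\tag{3.6}$$
*for every infinite $A\subset\mathbb N$. Condition (L) holds if and only if (3.6) holds for $A=\mathbb N$.*

*Proof.* If $a$ is a coordinatewise limit of sequences of norm at most $m$, then its truncations have norm at most $m$. If (3.6) holds for all infinite $A$, such an $a$ tends to zero. Intersecting the coordinatewise closures of balls with the sets $[0,m]^{\mathbb N}$ then gives (W). If (3.6) holds for $A=\mathbb N$, then $\liminf(a_n+\varepsilon_n)=0$ for nonnegative $a$ of this kind and $\varepsilon\in\mathcal E$. This gives (L).

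If (3.6) fails for $A$, completeness shows that $X$ contains the space $c_0(A)$ of null sequences supported in $A$. Then $c_0(A)\subset\mathcal E-\mathcal E$. Under (W), Baire's theorem would make $c_0(A)$ reflexive, which it is not. If $A=\mathbb N$, then $\mathcal E$ contains all positive null sequences, and (L) fails by Corollary 3.4. □

**Remark 3.6.** (i) The classical conditions are special cases of (L). For $\sum\lambda_n\varepsilon_n<\infty$, with $\lambda_n>0$ and $\sum\lambda_n=\infty$, this follows from Corollary 3.5. The class $\varepsilon_n=O(\alpha_n)$, with $\alpha_n\to0$ fixed, satisfies even (W). So does the set of positive sequences in $\bigcup_{q<\infty}\ell^q$.

(ii) The positive null sequences with $\min\{\varepsilon_{2k-1},\varepsilon_{2k}\}\le1/k$ satisfy (B). They are arbitrary on either parity class. Hence they fail (W), and they obey no common condition $\sum\lambda_n\varepsilon_n<\infty$ with $\lambda_n\ge0$ and $\sum\lambda_n=\infty$.

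(iii) Condition (L) allows unbounded errors. Fix positive $\delta_n\to0$, and let $\mathcal E$ consist of the sequences for which $\{n:\varepsilon_n>\delta_n\}$ has upper density less than $1/2$. Then (L) holds, with $\mathcal E_m$ defined by requiring at most $n/2$ exceptional indices up to $n$ for every $n\ge m$. If density $1/2$ is allowed, the even and odd indices show that (L) fails.

**Remark 3.7.** One may also allow a scheme to announce estimates that differ from its evaluation points, and require only the estimates to converge. Condition (L) remains necessary in Theorem 3.3, even for weak convergence. To see this, define $g$ by applying to the estimate a continuous affine function equal to $t$ at $\gamma(t)$.

In contrast, Step 4 of Theorem 3.2 uses the fact that the mappings are evaluated at the iterates. We claim the necessity of (W) only for such schemes.

## 4. Applications to Nonexpansive Mappings in a Real Hilbert Space

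In this section $E$ is a Hilbert space, and $T:C\to C$ is nonexpansive with $F(T)\neq\emptyset$. The answers then satisfy $\|y_n-Tx_n\|\le2\eta_n$, and this is all that the convergence proofs use. Examples are the mapping $P_C(I-\lambda A)$ of a variational inequality, with $A$ being $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$, and the resolvent of an equilibrium problem; see [1, Section 4].

### 4.1. Convergence to the Nearest Fixed Point

Under (B), repeated evaluations provide an observable error bound. This leads to a simple scheme.

**Theorem 4.1.** *Let $\mathcal E\subset c_0$ satisfy (B), and let $w_1=x_0\in C$. Put $x_n=x_0$ for $n\le l_1$, and define*
$$\begin{gathered}
x_n=w_k\quad(l_k<n\le l_{k+1}),\\
\beta_k=\operatorname{diam}\{y_n:l_k<n\le l_{k+1}\}+\frac2k,\qquad\alpha_k=\min\Big\{\frac12,\sqrt{\beta_k}\Big\},\\
w_{k+1}=\alpha_kx_0+(1-\alpha_k)\frac{w_k+P_Cy_{l_{k+1}}}2 .
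\end{gathered}$$
*For all errors of class $\mathcal E$, the sequence $\{x_n\}$ converges strongly to $P_{F(T)}x_0$.*

*Proof.* Since $\eta_n\to0$, we have $\beta_k\to0$ and $\alpha_k\to0$. Since $\beta_k\ge2/k$, we have $\sum\alpha_k=\infty$. By Suzuki's theorem [21], these two properties imply that the exact iteration
$$\tilde w_1=x_0,\qquad\tilde w_{k+1}=\alpha_kx_0+(1-\alpha_k)\frac{\tilde w_k+T\tilde w_k}2$$
converges strongly to $P_{F(T)}x_0$.

For large $k$, one answer in the $k$th block is within $2/k$ of $Tw_k$. Hence all answers in that block are within $\beta_k=\alpha_k^2$ of $Tw_k$, and
$$\|w_{k+1}-\tilde w_{k+1}\|\le(1-\alpha_k)\|w_k-\tilde w_k\|+\alpha_k^2 .$$
It follows that $w_k-\tilde w_k\to0$. □

### 4.2. Families That Tolerate All Vanishing Errors

One might hope to avoid (B) by restricting $T$ to a known set $\mathcal T$ of mappings. Give $\mathcal T$ the metric $d(T,T')=\min\{1,\sup_{x\in C}\|Tx-T'x\|\}$. Here we allow separate estimates, as in Remark 3.7. The next result is analogous to the link between continuity and computation from convergent inputs in computable analysis [23].

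**Theorem 4.2.** *Let $E$ be a separable Hilbert space. Let $\mathcal T$ be a $d$-separable set of nonexpansive self-mappings of $C$, each having a fixed point. The following are equivalent.*

*(a) There is a scheme whose estimates converge strongly to a point of $F(T)$ for every $T\in\mathcal T$ and all errors tending to zero.*

*(b) There is a continuous mapping $\sigma:\mathcal T\to C$ with $\sigma(T)\in F(T)$ for all $T$.*

*Proof.* (a)⇒(b). Let $z(h)$ be the estimate after a finite sequence $h$ of answers. Call $h$ *$(T,\delta,\zeta)$-stable* if every extension by answers with $\|y_n-Tx_n\|<\delta$ has its estimate within $\zeta$ of $z(h)$. Continuing with exact answers shows that then $\operatorname{dist}(z(h),F(T))\le\zeta$.

Given $\zeta,\delta_0>0$, every $h$ has an extension with errors below $\delta_0$ that is $(T,\delta,\zeta)$-stable for some $\delta>0$. Otherwise, successive extensions with errors below $\min\{\delta_0,1/k\}$ would give divergent estimates.

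Let $\Phi(T)$ be the set of points $q$ such that, for every $\zeta>0$, there are $\delta>0$ and a $(T,\delta,\zeta)$-stable $h$ with $\|z(h)-q\|\le\zeta$. Then $\Phi(T)\subset F(T)$.

If $h$ is $(T,\delta,\zeta)$-stable, then $\Phi(T)$ has a point within $\zeta$ of $z(h)$. Indeed, extend $h$ successively to $(T,\delta_k,1/k)$-stable sequences $h_k$, using errors below $\delta$ and all earlier $\delta_j$. The points $z(h_k)$ converge to such a point. In particular, $\Phi(T)\ne\emptyset$.

A $(T,\delta,\zeta)$-stable sequence is $(T',\delta/2,\zeta)$-stable for all $T'$ near $T$. So $\Phi$ is lower semicontinuous, and so is $T\mapsto\overline{\operatorname{co}}\,\Phi(T)\subset F(T)$. By Michael's theorem [22], a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. This proves (b).

(b)⇒(a). For each $j$, cover $\mathcal T$ by open balls with centers $T_{j,i}\in\mathcal T$ and radii $r_{j,i}<1$, $i\in\mathbb N$, such that $\|\sigma(T)-\sigma(T_{j,i})\|\le2^{-j}$ on the corresponding closed balls. List each ball infinitely often. Let $\{x_n\}$ visit every point of a countable dense subset of $C$ infinitely often.

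Let $i(j,n)$ be the least $i$ such that $\|y_l-T_{j,i}x_l\|\le r_{j,i}$ for $i\le l\le n$. This index is nondecreasing in $n$. It is bounded, because $T$ lies in one of the open balls and the errors tend to zero. Its final value $i$ satisfies $d(T,T_{j,i})\le r_{j,i}$. Hence $z_{j,n}:=\sigma(T_{j,i(j,n)})$ is eventually within $2^{-j}$ of $\sigma(T)$.

Announce $z_{k,n}$, where $k\le n$ is the largest index such that $\|z_{j,n}-z_{j+1,n}\|\le2^{1-j}$ for all $j<k$. For any fixed $j$, eventually $k\ge j$, and the estimate is within $2^{-j}+2^{2-j}$ of $\sigma(T)$. So the estimates converge to $\sigma(T)$. □

Uniqueness of the fixed point is not enough for (a). On $\ell^2$, let $D$ be the diagonal operator with entries $1/j$, and put $T_bx=x-Dx+Db$ for $\|b\|\le1$. The only fixed point of $T_b$ is $b$. As $b$ runs through the unit vectors, $d(T_b,T_0)\to0$, so (b) fails.

## 5. Applications to Maximal Monotone Operators in Banach Space

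We return to a uniformly convex and uniformly smooth space $E\neq\{0\}$, and take $C=E$. For a maximal monotone operator $A\subset E\times E^\ast$ with $A^{-1}0\neq\emptyset$, the resolvent $J_r^A=(J+rA)^{-1}J$ is relatively nonexpansive, with fixed point set $A^{-1}0$. If $\inf r_n>0$, the family $\{J^A_{r_n}\}$ satisfies the NST-condition (II) [1, Lemma 5.1].

**Theorem 5.1.** *Let $0<\inf r_n\le\sup r_n<\infty$, and let $\mathcal E$ be an error class. There is a scheme that solves, under $\mathcal E$, the problem $T_n=J^A_{r_n}$ for every maximal monotone $A$ with $A^{-1}0\ne\emptyset$ if and only if (L) holds.*

*In that case, one scheme converges strongly to a point of $A^{-1}0\cap F(S)$ for all such $A$ and all Lyapunov-nonexpansive $S$ for which this set is nonempty.*

*Proof.* Sufficiency and the last assertion follow from Theorem 3.3.

For necessity, put $r=\sup r_n$, take $\|w\|=1$, and let $N_\Gamma$ be the normal cone operator of the segment $\Gamma$ joining $-w$ and $w$. The operator
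$$A_t=N_\Gamma-\frac tr\,Jw$$
is the subdifferential of a proper lower semicontinuous convex function, so it is maximal monotone. Its zero set is $\Gamma$ for $t=0$, and $\{(\operatorname{sign}t)w\}$ otherwise.

The point $J_{r_n}^{A_t}x$ minimizes $\frac12\|z\|^2-\langle z,Jx\rangle-(r_nt/r)\langle z,Jw\rangle$ on $\Gamma$. Therefore
$$J_{r_n}^{A_t}x=\Big[\langle w,Jx\rangle+\frac{r_nt}r\Big]\,w,\qquad\|J_{r_n}^{A_s}x-J_{r_n}^{A_t}x\|\le|s-t| .$$
Run a given scheme with the answers $y_j=J_{r_j}^{A_{t_j}}x_j$, and put $g(t_1,\dots,t_n)=\langle x_{n+1},Jw\rangle$. This function has property (∗), so Step 1 of the proof of Theorem 3.3 gives (L). □

By Corollary 3.4, the condition $\|e_n\|\to0$ in the proximal schemes of [1, 2] therefore has no counterpart for unknown errors of the form (1.2). For parameters bounded away from $0$ and $\infty$, a class of unknown vanishing errors can be tolerated exactly when it satisfies (B).
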